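# Optimal Graph-Based Semi-Supervised Learning for High Dimensional Data with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best accuracy of semi-supervised learning on a high dimensional Gaussian mixture is known for identity covariance (Lelarge and Miolane, 2019), where centered graph regularization nearly attains it (Mai and Couillet, 2020). We determine the best accuracy of *any* graph-based method for two classes with arbitrary means and an arbitrary common covariance. It is given by a scalar variational formula. It can be attained without knowing the means or the covariance, and in polynomial time when the associated fixed point is unique. Unlike in the isotropic case, centered regularization can be far from optimal, and the optimal error can jump as labels are added.

## 1. Introduction

Semi-supervised learning classifies data of which only a part is labelled. Graph-based methods turn the distances between samples into a weighted graph and spread the known labels over it. They involve many choices (kernel, sparsification, normalization, regularizer), each calling for its own analysis. One question precedes all these analyses: how accurate can a graph-based method be?

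When the dimension $p$ is comparable to the number $n$ of samples, Mai and Couillet (2018) showed that Laplacian regularization gains asymptotically nothing from unlabelled data. Mai and Couillet (2020) repaired this by centering the weights, and computed the resulting accuracy on Gaussian mixtures with general covariance. They could compare it with the optimum only for identity covariance, using the Bayes risk of Lelarge and Miolane (2019). They noted that arbitrary covariances were out of reach.

The difficulty is that a covariance matrix has of order $p^2$ parameters and cannot be estimated from $n\asymp p$ samples. Since a graph carries no coordinates, even a learner who is told the covariance does not know its orientation relative to the data. The likelihood of the graph is then an integral over the orthogonal group with an exponent of full rank.

This article finds the optimum without evaluating that integral. Section 2 sets up the problem. Section 3 gives the limiting mutual information, posterior law and optimal error. They depend on the means and covariance only through one explicit function on the spectrum of the graph. Section 4 derives a label propagation method from this function and shows that knowledge of the model can be dispensed with. Section 5 presents two consequences of anisotropy and discusses related work. The main proofs are in the appendices.

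*Notations:* $P=I_n-\frac1n1_n1_n^{\sf T}$ and $N=n-1$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Entropy and mutual information are written $H$ and $I$.

## 2. Background

### 2.1 Graph-Based Classifiers

Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$, each in class $\mathcal C_1$ or $\mathcal C_2$. The first $n_{[l]}$ labels, written $y_{[l]}$, are given.

A *graph-based classifier* is any function, possibly randomized, of $y_{[l]}$ and the distances $\|x_i-x_j\|$. This covers all distance kernels, nearest neighbor graphs, and Laplacian, centered, iterated or eigenvector-based methods. The distances determine, and are determined by,

$$K=\frac1N PXX^{\sf T}P .$$

The *error* of a classifier is the expected fraction of misclassified unlabelled samples. Let $\mathcal R_n$ be the least error of a graph-based classifier. The classifier may depend on the true means and covariance, so $\mathcal R_n$ is a benchmark for each individual problem.

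### 2.2 Data Model and Known Results

The samples are i.i.d. Class $\mathcal C_k$ has fixed probability $\rho_k>0$ and law $\mathcal N(\mu_k,C)$. Encode the classes by $y_{(1)}=-\sqrt{\rho_2/\rho_1}$ and $y_{(2)}=\sqrt{\rho_1/\rho_2}$, so that labels have mean zero and variance one. Up to a translation,

$$x_i=y_i\mu+C^{1/2}z_i,\qquad \mu=\sqrt{\rho_1\rho_2}\,(\mu_2-\mu_1),\qquad z_i\sim\mathcal N(0,I_p).$$

**Assumption 1.** As $n\to\infty$, $p/n\to\gamma\in(0,\infty)$ and $n_{[l]}/n\to\eta\in(0,1)$. The norms $\|\mu\|$, $\|C\|$ and $\|C^{-1}\|$ are bounded. With $(c_j,e_j)$ the eigenpairs of $C$, we have the weak limits

$$\frac1p\sum_j\delta_{c_j}\to F,\qquad \sum_j(\mu^{\sf T}e_j)^2\delta_{c_j}\to F_\mu .$$

Given the bounds, these limits always exist along subsequences. Put $\Delta=\int t^{-1}F_\mu(dt)=\lim\mu^{\sf T}C^{-1}\mu$.

For one label $y$ observed through $\sqrt a\,y+z$ with $z\sim\mathcal N(0,1)$, write $i(a)$ for the mutual information, $\mathrm{mmse}(a)=2i'(a)$ for the least mean square error, and $\mathcal E(a)$ for the least probability of error. For balanced classes, $\mathcal E(a)=\mathbb P(z>\sqrt a)$.

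For balanced classes, $C=I_p$ and $\|\mu\|^2=s$, Lelarge and Miolane (2019) proved that the optimal error tends to $\mathcal E(a)$, where

$$a=\frac{s^2q}{\gamma+sq},\qquad q=1-(1-\eta)\,\mathrm{mmse}(a).\tag{1}$$

For general $C$, Mai and Couillet (2020, Section 4) showed that the scores of centered regularization behave as multiples of $\sqrt{a_{\rm ctr}}\,y+z$. Dropping the nonnegative finite-sample terms from their variance gives

$$a_{\rm ctr}\le\frac{(\mu^{\sf T}Q\mu)^2}{\mu^{\sf T}QCQ\mu},\qquad Q=(I_p-\xi C)^{-1},\tag{2}$$

where $\xi\in(0,1/\|C\|)$ is set by the hyperparameter.

## 3. Optimal Performance

### 3.1 The Spectral Profile

Let $\lambda_i$ and $U_i$ be the eigenvalues and eigenvectors of $K$ on $1_n^\perp$, and define

$$\nu_{0,n}=\frac1N\sum_i\delta_{\lambda_i},\qquad \nu_n=\sum_i\frac{(U_i^{\sf T}y)^2}{\|Py\|^2}\,\delta_{\lambda_i}.$$

The first measure converges to a law $\nu_0$ (Silverstein, 1995). Its Stieltjes transform $m(z)=\int(\lambda-z)^{-1}\nu_0(d\lambda)$ is the unique solution in $\mathbb C^+$ of

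$$z=-\frac1m+\gamma\int\frac{t\,F(dt)}{1+tm}.\tag{3}$$

By Silverstein and Choi (1995), $m$ extends continuously to $\mathbb R\setminus\{0\}$. On the bulk $\mathfrak B=\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$ it is still the unique solution in $\mathbb C^+$. The law $\nu_0$ consists of a density on $\mathfrak B$ and an atom $(1-\gamma)_+$ at zero.

We show in Appendix B that $\nu_n$ converges to the law $\nu$ whose Stieltjes transform $g$ satisfies

$$\frac1{g}=\frac1{m}+\int\frac{F_\mu(dt)}{1+tm}.\tag{4}$$

The *spectral profile* $w$ is the density, with respect to $\nu_0$, of the absolutely continuous part of $\nu$. It measures how strongly an eigenvector correlates with the labels. Explicitly, $w(0)=1/(1+\Delta)$, and on $\mathfrak B$, with $m=m(\lambda)$,

$$w(\lambda)=\frac{\operatorname{Im}g}{\operatorname{Im}m}=\frac{1+|m|^2\int t\,|1+tm|^{-2}F_\mu(dt)}{\big|1+m\int(1+tm)^{-1}F_\mu(dt)\big|^2}.\tag{5}$$

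The Cauchy–Schwarz inequality gives $w\ge1/(1+\Delta)$. Also $\int w\,d\nu_0\le1$.

### 3.2 Statistical Characterization

For $a,b\ge0$ define

$$j(b)=\frac12\int\log(1+bw)\,d\nu_0,\qquad J(a)=\inf_{b\ge0}\Big\{\frac12\log(1+a+b)-j(b)\Big\},$$

$$\Psi(a)=J(a)-(1-\eta)\,i(a),\qquad J_\infty=-\frac12\int\log w\,d\nu_0,$$

$$A(b)=\Big(\int\frac{w\,d\nu_0}{1+bw}\Big)^{-1}-1-b,\qquad B(a)=\frac1{(1-\eta)\,\mathrm{mmse}(a)}-1-a .$$

We have $0\le A\le\Delta$ and $B>0$. Differentiation and Jensen's inequality show that both are nondecreasing.

**Theorem 1.** *Let Assumption 1 hold.*

1. *$\frac1nI(y;K\mid y_{[l]})\to J_\infty-\max_{a\ge0}\Psi(a)$.*
2. *Every maximizer of $\Psi$ solves $a=A(B(a))$. The maximizer is unique for all but countably many $\eta$.*
3. *Suppose that the maximizer $a_*$ is unique. Then $\mathbb P(x_n\in\mathcal C_2\mid K,y_{[l]})$ converges in law to the posterior probability of $\mathcal C_2$ given $\sqrt{a_*}\,y+z$. In particular,*

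$$\boxed{\ \mathcal R_n\to\mathcal E(a_*).\ }$$

Thus the whole graph and all the known labels are worth exactly one Gaussian observation of each unknown label. There is no restriction on the signal strength, the shape of the spectrum, the presence of outlying eigenvalues, or the alignment of $\mu$ with $C$.

## 4. Attaining the Optimum

### 4.1 Label Propagation with Spectral Filters

The method below is orthogonal approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Its filter is the analogue for this problem of the matrix denoiser of Dudeja et al. (2024).

**Algorithm 1.** The parameters are polynomials $f_0,\dots,f_{T-1}$ and numbers $a_t,b_t$ with $a_0=0$.

1. Set $r^0=0\in\mathbb R^n$.
2. For $t=0,\dots,T-1$:
   - Set $\hat y_i=y_i$ if $x_i$ is labelled. Otherwise let $\hat y_i$ be the average of $y_{(1)},y_{(2)}$ with weights proportional to $\rho_k\exp(r_i^ty_{(k)}-a_ty_{(k)}^2/2)$.
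   - Set $h^t=(1+a_t+b_t)\hat y-r^t$ and $r^{t+1}=f_t(K)Ph^t$.
3. Assign each unlabelled sample to the class with the larger weight at time $T$.

Call the parameters *calibrated* if $b_t=B(a_t)$ and

$$\int f_t\,d\nu_0=0,\qquad b_t\!\int f_t\,d\nu=a_{t+1},\qquad b_t\!\int f_t^2\,d(\nu_0+b_t\nu)=a_{t+1}^2+a_{t+1}.\tag{6}$$

The ideal filter, which the polynomials approximate, is

$$f=(1+A(b)+b)\,\frac{d\nu}{d(\nu_0+b\nu)}-1.\tag{7}$$

The density in (7) equals $w/(1+bw)$ almost everywhere for $\nu_0$.

### 4.2 Performance Analysis

Let $a_{\rm alg}$ be the smallest solution of $a=A(B(a))$.

**Theorem 2.** *Under Assumption 1, the error of Algorithm 1 with calibrated parameters tends to $\mathcal E(a_T)$. There are calibrated parameters with $a_T$ arbitrarily close to $a_{\rm alg}$. In particular, if $a=A(B(a))$ has a single solution, Algorithm 1 comes arbitrarily close to the optimum over all graph-based classifiers.*

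So far the classifiers have been tuned to $(\mu,C)$. This knowledge is asymptotically worthless.

**Theorem 3.** *Fix $\rho_1,\rho_2$ and the sequences $p(n)$, $n_{[l]}(n)$.*

1. *There is one sequence of graph-based classifiers whose error tends to $\mathcal E(a_*)$ for every sequence $(\mu,C)$ that satisfies Assumption 1 and has a unique maximizer.*
2. *There is one sequence of graph-based classifiers, using polynomially many real operations, whose limiting error is at most $\mathcal E(a_{\rm alg})$ for every sequence $(\mu,C)$ satisfying Assumption 1.*

## 5. Further Discussion

### 5.1 Comparison with Centered Regularization

Take $C=I_p$ and $\|\mu\|^2=s$. On the bulk, (3) gives $1/m=-1+\sqrt\gamma e^{\mathrm i\phi}$ and $\lambda=|m|^{-2}$. Then (5) becomes

$$1/w(\lambda)=1+s-\kappa\lambda,\qquad\kappa=s/(\gamma+s).$$

Hence $w/(1+bw)=\kappa^{-1}(\alpha-\lambda)^{-1}$ with $\alpha=(1+s+b)/\kappa$. Its $\nu_0$-integral is $v=-m(\alpha)/\kappa$. Inserting this in (3) gives $A(b)=s^2(1-v)/(\gamma+s(1-v))$, so Theorem 1 recovers (1).

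For isotropic data the ideal filter is therefore a resolvent, the type of operator that centered regularization applies. This helps explain the near optimality found by Mai and Couillet (2020). It does not survive anisotropy.

**Proposition 4.** *For balanced classes and every $\varepsilon>0$, there are $F,F_\mu$ with the following properties. Centered regularization has limiting error at least $\frac12-\varepsilon$ for all $\gamma$, $\eta$ and hyperparameters. For each $\eta$, $\mathcal E(a_{\rm alg})\le\varepsilon$ once $\gamma$ is small enough.*

*Proof.* The matrix $Q$ in (2) is an increasing function of $C$. The inequalities of Cauchy–Schwarz and Chebyshev therefore give $a_{\rm ctr}\le\|\mu\|^4/\mu^{\sf T}C\mu$. Take $F=\frac12(\delta_t+\delta_1)$ and $F_\mu=\sqrt t(\delta_t+\delta_1)$ with $t$ small. The bound is at most $4\sqrt t$, whereas $\Delta\ge1/\sqrt t$.

For $\gamma<1$ we have $\int w(1+bw)^{-1}d\nu_0\le(1+\Delta+b)^{-1}+\gamma/b$. Thus $a_{\rm alg}\ge A(B(0))\to\Delta$ as $\gamma\to0$. ∎

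### 5.2 A Discontinuity in the Value of Labels

For balanced isotropic data the optimal error is continuous in $\eta$. One direction of low variance is enough to change this.

**Proposition 5.** *Let $\rho_1=\rho_2$, $\gamma=\frac12$, $C=\operatorname{diag}(t,1,\dots,1)$ and $\mu=\sqrt{1-t}\,e_1$, with $t\in(0,1]$. For every sufficiently small $\eta$:*

1. *$a_{\rm alg}=O(\eta)$ uniformly in $t$, while all maximizers of $\Psi$ tend to infinity as $t\to0$.*
2. *For some $t$, the limiting optimal error jumps as the labelled fraction crosses $\eta$.*

*Proof.* Formula (5) gives $w=t+2(1-t)\lambda$, so $\int w\,d\nu_0=1$ and $\int w^2d\nu_0\le3$. Jensen's inequality under $w\,d\nu_0$ yields $A(b)\le2b$. Since $\mathrm{mmse}(a)=1-a+O(a^2)$, we get $A(B(a))\le c(\eta+a^2)$ for small $a$ and $\eta$, with $c$ absolute. This bounds $a_{\rm alg}$. It also provides $\bar a>0$ that is not a fixed point for any $t$ when $\eta$ is small.

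Next, $J_\infty\ge\frac14\log\frac1t-\frac12$. Moreover $\max\Psi\ge J_\infty-\log2$, because $J(\Delta)=J_\infty$, and $\Psi(a)\le\frac12\log(1+a)$. So the maximizers diverge as $t\to0$. At $t=1$ the maximizer is $0$.

The values of $t$ with a maximizer below $\bar a$, and those with one above, thus form two nonempty relatively closed sets covering $(0,1]$. They must intersect. The function $\max\Psi$ is convex in $\eta$, with subgradient $i(a)$ at each maximizer $a$. At a common $t$, the maximizer therefore jumps across $\bar a$. ∎

### 5.3 Related Work

Variational formulas of this kind have been predicted for spiked matrices in rotationally invariant noise, using the replica method (Barbier et al., 2023; Chen et al., 2026). Reeves (2017) postulated a general rule for combining information across a Haar rotation. Proposition 7 below is a form of that rule, proved here for laws that need not be products. Li et al. (2024) established the formula for rotationally invariant regression at high temperature. OpenAI (2026) determines the pressure of orthogonally invariant Ising spin glasses without a planted signal.

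These works do not cover the present model. Here $\mu$ may be aligned with $C$ in any way, and the likelihood of $K$ is not explicit. Davis et al. (2021) studied clustering with unknown covariance at the level of rates, and conjectured a computational gap in the spirit of Proposition 5.

Several techniques are borrowed. Lemma 8 is a weak Gaussian version of the anisotropic local law of Knowles and Yin (2017). Appendix C follows the Hamilton–Jacobi approach of Mourrat (2021), with an $L^1$ uniqueness argument in the style of Chen and Xia (2022). Its last step uses the entropy continuity argument of Polyanskiy and Wu (2016).

## 6. Concluding Remarks

For two Gaussian classes with a common covariance, the spectral profile $w$ determines what a graph can reveal about the labels and how the graph should be filtered. The results are asymptotic and do not treat unequal covariances or more classes. When $a_{\rm alg}<a_*$, we do not know whether an efficient method can reach the optimum.

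## Appendix A. Proof of Theorem 1

### A.1 Main Idea

We split the problem into two independent experiments joined by a random rotation.

Let $\mathbb S$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$. An *experiment* is a sequence of random pairs $(u,D)$ with $u\in\mathbb S$. It has *information function* $i_D$ if, for each $a\ge0$ and $Y=\sqrt a\,u+z$ with $z$ an independent standard Gaussian vector,

$$\frac1N\log\frac{p(Y\mid u)}{p(Y\mid D)}\to i_D(a)\quad\text{in probability.}\tag{8}$$

The left side is bounded in absolute value by $2a+2\sqrt{a/N}\|z\|$. So it is uniformly integrable, and $i_D(a)=\lim I(u;Y\mid D)/N$.

Condition on the size $n_2$ of $\mathcal C_2$, with $|n_2-\rho_2n|\le n^{2/3}$, and identify $1_n^\perp$ with $\mathbb R^N$. Then

$$PX=u\mu^{\sf T}+ZC^{1/2},\qquad u=\sqrt N\,Py/\|Py\|.$$

Here $Z$ is a standard Gaussian $N\times p$ matrix, and a deterministic factor $1+o(1)$ has been absorbed into $\mu$.

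Choose uniformly a singular value decomposition of $PX$ with factors $U\in SO(N)$ and $V\in O(p)$. Write $\sigma_i=\sqrt{N\lambda_i}$ in decreasing order and $\Lambda=\operatorname{diag}(\lambda_i)$. Given $u$ and $\Lambda$, the density of $(U,V)$ with respect to Haar measure is proportional to $e^{\mathcal H}$, where

$$\mathcal H(U,V)=\sum_{i\le\min(N,p)}\Big[-\frac{\sigma_i^2}2V_i^{\sf T}C^{-1}V_i+\sigma_i(u^{\sf T}U_i)(V_i^{\sf T}C^{-1}\mu)\Big].\tag{9}$$

This involves $(u,U)$ only through $u'=U^{\sf T}u$. Consequently $(u',\Lambda)$ is independent of $y$. Given $(y,u',\Lambda)$, the matrix $O=U^{\sf T}$ is uniform among rotations with $Ou=u'$. Observing $K$ is equivalent to observing $(\Lambda,O)$.

**Proposition 6.** *$\nu_n\to\nu$ weakly in probability, and $(u',\Lambda)$ has information function $j$.*

**Proposition 7.** *Let $(u_1,D_1)$ and $(u_2,D_2)$ be independent experiments with information functions $i_1$ and $i_2$. Suppose that the law of $u_2$ given $D_2$ has a density on $\mathbb S$ whose logarithm is $\kappa(D_2)\sqrt N$-Lipschitz, with $\sup_N\mathbb E\kappa^2<\infty$. Let $O$ be uniform in $SO(N)$ subject to $Ou_1=u_2$. Then*

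$$\frac1N\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O\mid D_1,D_2)\,\|\,\mathrm{Haar}\big)\to\sup_{a\ge0}\inf_{b\ge0}\Big\{\frac12\log(1+a+b)-i_1(a)-i_2(b)\Big\}.$$

These are proved in Appendices B and C.

### A.2 Detailed Arguments

**Step 1: maximizers.** The function minimized in $J(a)$ extends continuously to $b=\infty$, with value $J_\infty$. Its derivative in $b$ has the sign of $A(b)-a$. Thus $J$ is continuous, nondecreasing, and equal to $J_\infty$ on $[\Delta,\infty)$. So $\Psi$ attains its maximum, and only in $[0,\Delta]$.

By the envelope theorem, each one-sided derivative of $\Psi$ equals

$$\frac1{2(1+a+b)}-\frac1{2(1+a+B(a))}$$

for some minimizer $b\in[0,\infty]$. If $A(B(a))>a$, all minimizers are below $B(a)$, and the right derivative is positive. If $A(B(a))<a$, all are above $B(a)$, and the left derivative is negative. So maximizers are fixed points.

The function $\max\Psi$ is convex in $\eta$. Its one-sided derivatives are the values of $i$ at the extreme maximizers. Since $i$ is strictly increasing, it is differentiable exactly when the maximizer is unique. This proves part 2.

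**Step 2: mutual information.** Let $D$ consist of conditionally independent finite-valued observations $D_k$ of the labels $y_k$. Assume that they use finitely many channels, in converging proportions.

Given $n_2$, the experiment $(u,D)$ has information function $i_D(a)$ equal to the limiting average of $I(y_k;\sqrt a\,y_k+z\mid D_k)$. Indeed, its channel is equivalent to $Y=\sqrt{a_n}\,y+z$ with $a_n\to a$. Without the conditioning, the logarithm in (8) is a sum of independent terms. Conditioning changes it by $\log\mathbb P(n_2\mid D)-\log\mathbb P(n_2\mid Y,D)$. Deviations of order $n$ of the sum from its mean, or of this correction from zero, are exponentially unlikely. The conditioning event has probability $e^{-o(n)}$, so the claim follows.

By (9), the log-density of $u'$ given $\Lambda$ is $\sigma_1\|C^{-1}\mu\|$-Lipschitz. Since $\mathbb E\lambda_1$ is bounded, Proposition 7 applies. Now $I(u;O\mid D,\Lambda)$ is the difference between the divergence with side information $y$ and that with side information $D$. Their normalized limits are $J_\infty$ and $\max(J-i_D)$. Conditioning on $n_2$ changes entropies by at most $\log(n+1)$, and atypical $n_2$ contribute $o(n)$. Therefore

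$$\frac1nH(y\mid K,D)=\frac1nH(y\mid D)-J_\infty+\max_a\{J(a)-i_D(a)\}+o(1).\tag{10}$$

Taking $D=y_{[l]}$ proves part 1.

**Step 3: the posterior.** Let $a_*$ be unique. Write $\pi_n$ and $\pi_*$ for the two posterior probabilities in part 3.

The sequence $h_k=H(y_n\mid K,y_1,\dots,y_k)$ is nonincreasing. By exchangeability, $H(y\mid K,y_1,\dots,y_k)=h_k+\dots+h_{n-1}$. The limit (10) is differentiable at $\eta$, so comparison with difference quotients gives

$$\lim_{\varepsilon\to0}\limsup_n\big(h_{n_{[l]}}-h_{n_{[l]}+\lfloor\varepsilon n\rfloor}\big)=0 .$$

By Pinsker's inequality, any observations of $\varepsilon n$ further labels therefore change $\pi_n$ by an amount that vanishes in $L^2$ as $n\to\infty$ and then $\varepsilon\to0$.

Fix $|\delta|<\frac13$. For each of those labels, observe a bit $T_k$ with mean $\frac13+\delta1_{x_k\in\mathcal C_2}$. If the current posterior probability is $x$, the bit brings information

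$$\phi(x)=H_2(\tfrac13+\delta x)-(1-x)H_2(\tfrac13)-xH_2(\tfrac13+\delta),$$

where $H_2$ is the binary entropy. By the chain rule and exchangeability, $\frac1nI(y;T\mid K,y_{[l]})=\varepsilon\,\mathbb E\phi(\pi_n)+o(\varepsilon)$ in the same iterated limit. By (10) and the envelope theorem, this also equals

$$\varepsilon\big[I(y_k;T_k)+I(y_k;\sqrt{a_*}\,y_k+z\mid T_k)-i(a_*)\big]+o(\varepsilon)=\varepsilon\,\mathbb E\phi(\pi_*)+o(\varepsilon).$$

Since $\mathbb E\pi_n=\mathbb E\pi_*$, we obtain $\mathbb EH_2(\frac13+\delta\pi_n)\to\mathbb EH_2(\frac13+\delta\pi_*)$. No derivative of $H_2$ vanishes at $\frac13$. Expanding in $\delta$ shows that every limit law of $\pi_n$ has the moments of $\pi_*$. Finally $\mathcal R_n=\mathbb E\min(\pi_n,1-\pi_n)$. ∎

## Appendix B. Proof of Proposition 6

### B.1 Main Idea

The claim is that $u'$ carries as much entropy as a vector with independent $\mathcal N(0,w(\lambda_i))$ entries. We cut the spectrum into cells of width about $\ell=N^{-2/3}$. These are wide enough for the norm of $u'$ in each cell to concentrate. They are narrow enough that randomly rotating the eigenvectors within cells costs only $o(N)$ in information.

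### B.2 Detailed Arguments

Let $\mathcal I\subset\mathfrak B$ be a finite union of compact intervals, partitioned into cells of length between $\ell$ and $2\ell$.

**Lemma 8.** *We have $\nu_n\to\nu$ weakly in probability. With probability tending to one, all cells contain $O(N\ell)$ eigenvalues. For any deterministic sequence of cells $I_n$ shrinking to a point $\lambda$,*

$$\nu_{0,n}(I_n)/\nu_0(I_n)\to1,\qquad\nu_n(I_n)/\nu_0(I_n)\to w(\lambda)$$

*in probability. If $\gamma<1$, then also $\nu_n(\{0\})\to(1-\gamma)w(0)$.*

*Proof.* By rotation, take $u=\sqrt Ne_1$ and $C$ diagonal. Let $\sqrt Nv^{\sf T}$ be the first row of $PX$, and let $Y$ contain the other rows. Put

$$G=(Y^{\sf T}Y/N-z)^{-1},\qquad m_N=N^{-1}\operatorname{tr}(YY^{\sf T}/N-z)^{-1}.$$

Consider the region where $N^{-3/4}\le\operatorname{Im}z\le1$ and $\operatorname{Re}z$ lies in a compact neighborhood of $\mathcal I$ in $\mathfrak B$. On it, $\operatorname{Im}m\ge2\delta$ for some $\delta>0$.

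For a pair $S$ of columns, Schur's formula gives

$$G_{SS}=-z^{-1}\big(I+Y_S^{\sf T}\tilde GY_S/N\big)^{-1},\qquad\tilde G=(Y_{S^c}Y_{S^c}^{\sf T}/N-z)^{-1}.$$

We have $|\operatorname{tr}\tilde G-Nm_N|\le2/\operatorname{Im}z$ and $\|\tilde G\|_F^2=\operatorname{Im}\operatorname{tr}\tilde G/\operatorname{Im}z$. Apply the Hanson–Wright inequality, with a union bound over $S$ and a polynomially fine grid of $z$. With probability tending to one, uniformly in $S$ and $z$,

$$Y_S^{\sf T}\tilde GY_S/N=m_NC_{SS}+O\big(N^{-1/10}(1+\operatorname{Im}m_N)^{1/2}\big).$$

Wherever $\operatorname{Im}m_N\ge\delta$, it follows that, uniformly in $j$ and $k$,

$$G_{jk}=-\frac{1_{j=k}}{z(1+c_jm_N)}+o(1).\tag{11}$$

Taking the trace gives $zm_N=-1+N^{-1}\sum_jc_jm_N/(1+c_jm_N)+o(1)$. So $m_N$ is bounded there, and uniqueness in (3) forces $m_N=m+o(1)$ uniformly. This estimate holds at $\operatorname{Im}z=1$ by the global law. By continuity in $z$, it holds throughout the region.

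By interlacing, the transform of $\nu_{0,n}$ is also $m+o(1)$. Its imaginary part at height $\ell$ bounds the number of eigenvalues in each cell.

The transform of $\nu_n$ is $(-z-zv^{\sf T}Gv)^{-1}$. The vector $v$ is independent of $Y$, and $\sum_jv_j^2\delta_{c_j}\to F_\mu+\gamma tF(dt)$ in probability. Changing signs of columns preserves the law of $Y$. Over random signs, $\sum_{j\ne k}v_jv_kG_{jk}$ has second moment at most $2\|v\|^4\max_{j\ne k}|G_{jk}|^2$. By (11) and (3), the transform of $\nu_n$ is thus $g(z)+o_P(1)$ along any deterministic sequence in the region. Fixed $z$ gives $\nu_n\to\nu$.

Now magnify either measure by $1/\ell$ around $I_n$. Its Poisson integral converges at each point of $\mathbb C^+$ to the constant $\operatorname{Im}m(\lambda)$, respectively $\operatorname{Im}g(\lambda)$. The magnified measures therefore converge vaguely to the corresponding multiples of Lebesgue measure. This proves the statement on cells.

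For $\gamma<1$, we have $\nu_n(\{0\})=(1+Nv^{\sf T}(Y^{\sf T}Y)^{-1}v)^{-1}$. The quadratic term has the law of $Nv^{\sf T}C^{-1}v/\chi^2_{N-p}$, which tends to $(\Delta+\gamma)/(1-\gamma)$. ∎

Fix $\Lambda$ with $O(N\ell)$ eigenvalues in each cell. Let $R$ be block diagonal, with an independent Haar rotation on the indices of each cell, and on the null space if $\gamma<1$. On other indices it is the identity. It acts on the columns of both $U$ and $V$, except that the null block acts only on $U$.

**Lemma 9.** *Given such a $\Lambda$, $I(R;UR,VR)=O(N^{2/3})$.*

*Proof.* All expectations are conditional on $\Lambda$. Put

$$t_i=\mathbb E\,V_i^{\sf T}C^{-1}V_i,\qquad s_i=\mathbb E\,(u^{\sf T}U_i)(V_i^{\sf T}C^{-1}\mu).$$

The $t_i$ are bounded, and $\sum_i|s_i|\le\sqrt N\|C^{-1}\mu\|$. For any fixed rotation $R$,

$$0\le\mathrm{KL}\big(\mathrm{Law}(UR,VR)\,\|\,\mathrm{Law}(U,V)\big)=\mathbb E[\mathcal H(U,V)-\mathcal H(UR,VR)].\tag{12}$$

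Apply this to the quarter turn in coordinates $i,i+1$, which exchanges $\sigma_i$ and $\sigma_{i+1}$ in (9). After division by $\sigma_i-\sigma_{i+1}>0$,

$$t_i-t_{i+1}\le\frac{2(s_i-s_{i+1})}{\sigma_i+\sigma_{i+1}}.$$

Over the indices with $\lambda_i\ge\min\mathcal I$, the positive parts of the right side have a bounded sum. Since $(t_i)$ is bounded, its total variation over these indices is $O(1)$.

The mutual information is at most the average of (12) over $R$. In $\mathcal H(UR,VR)$, this average replaces $\sigma_i^2$ and $\sigma_i$ by their cell means. The bound is therefore

$$-\frac12\sum_i\big(\sigma_i^2-\overline{\sigma_i^2}\big)t_i+\sum_i(\sigma_i-\overline{\sigma_i})s_i .$$

In the first sum, a cell has $O(N\ell)$ coefficients, each $O(N\ell)$, and they add up to zero. The cell thus contributes $O(N^2\ell^2)$ times the oscillation of $(t_i)$ on it. The total is $O(N^{2/3})$. The second sum is $O(\sqrt N\ell)\sum_i|s_i|=O(N^{1/3})$. ∎

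**Lower bound in mean.** Let now $Y=\sqrt b\,u'+z$, and let $h$ denote differential entropy. Given $\Lambda$ as above,

$$h(Y)=h(R^{\sf T}Y\mid R)=h(R^{\sf T}Y)-I(R;R^{\sf T}Y)\ge h(R^{\sf T}Y)-O(N^{2/3}).$$

Condition further on the block norms of $u'$ and on its coordinates outside the blocks. This can only lower $h(R^{\sf T}Y)$, and it makes the blocks of $R^{\sf T}u'$ independent and uniform on spheres.

A uniform input of squared norm $dx$ in dimension $d\to\infty$ has mutual information $\frac d2(\log(1+bx)+o(1))$, uniformly for bounded $x$. This follows by comparison with a Gaussian input, whose norm has bounded variance and so carries $O(1)$ information. Summing over blocks, using Lemma 8, and letting $\mathcal I$ exhaust $\mathfrak B$, we get

$$\liminf I(u';Y\mid\Lambda)/N\ge j(b).$$

**Upper bound in probability.** For a bounded continuous function $s\ge1$, let $q$ be the density of $\bigotimes_i\mathcal N(0,s(\lambda_i))$. Markov's inequality gives $\log(q(Y)/p(Y\mid\Lambda))\le O_P(1)$. The left side of (8) is therefore at most

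$$\frac12\Big(\int\log s\,d\nu_0+\int\frac{d\nu_0+b\,d\nu}s-1\Big)+o_P(1).$$

Let $s$ approximate $\min(1+bw,L)$, with value $L$ on the singular part of $\nu$, and let $L\to\infty$. The bound tends to $j(b)$. The two bounds and uniform integrability prove (8). ∎

## Appendix C. Proof of Proposition 7

### C.1 Main Idea

We interpolate between uncoupled and exactly coupled experiments using a $2\times2$ covariance matrix. Haar invariance forces the limiting information to satisfy a first order equation, whose monotone solution is unique and explicit. The notation is local to this appendix.

Write $\omega=(u_1,D_1,u_2,D_2)$. Until Section C.5, $\omega$ may have any law: the experiments need not be independent.

The parameters are $2\times2$ matrices $\Sigma\succ0$ and $\Gamma\succeq0$ such that $\Sigma_0=\Sigma+\Gamma$ has unit diagonal. Put $\Pi=\Sigma^{-1}$. Draw $M,\Xi\in\mathbb R^{N\times2}$ with i.i.d. rows $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Sigma)$, independently of each other and of $\omega$. Let $X=M+\Xi$, with columns $X_1,X_2$. Draw $R_k$ uniformly in $SO(N)$ subject to $X_k=\|X_k\|R_ku_k/\sqrt N$.

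The observer sees $M$ and $(D_k,R_k,\|X_k\|)_{k=1,2}$. For $v\in\mathbb S^2$, let $X(v)$ have columns $\|X_k\|R_kv_k/\sqrt N$. Given $\omega$, the density of the observations is a function of the norms times the Gaussian densities of $M$ and $X(u)-M$. So the posterior, written $\langle\cdot\rangle$, is proportional to

$$\exp\big(-\tfrac12\|X(v)-M\|_\Pi^2\big)\,\mathbb P(dv\mid D_1,D_2),\qquad\|A\|_\Pi^2=\operatorname{tr}A\Pi A^{\sf T}.$$

Its log-density at the truth is

$$\iota=-\tfrac12\|\Xi\|_\Pi^2-\log\int\exp\big(-\tfrac12\|X(v)-M\|_\Pi^2\big)\,\mathbb P(dv\mid D_1,D_2).$$

We often use that a posterior sample and the truth have the same joint law with the observations.

### C.2 Regularity

**Lemma 10.** *Uniformly in $N$, $\omega$ and the law of $\omega$:*

1. *The functions $W_N(\Sigma,\Gamma)=\mathbb E[\iota\mid\omega]/N$ are locally bounded and equicontinuous, and $\operatorname{Var}(\iota\mid\omega)=O(N)$.*
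2. *Changing $\Gamma_{12}$ at fixed $\Sigma$ changes $\mathbb E\iota$ by $O(\sqrt N)$.*

*Proof.* If $X_k$ is replaced by $\tilde X_k$, multiply $R_k$ by the planar rotation taking the direction of $X_k$ to that of $\tilde X_k$. This moves each $X_k(v)$ by at most $3\|\tilde X_k-X_k\|$.

Put $S=\|M\|_F+\|\Xi\|_F$. Then $\mathbb E[\iota\mid\omega,M,\Xi]$ is $O(S^2)$, with gradient $O(S)$ in $(M,\Xi)$ and $O(S^2)$ in $\Pi$. This gives boundedness and equicontinuity. Also, $\iota$ is $O(S^2)$-Lipschitz in $R_k$. The Gaussian Poincaré inequality, and the one on $SO(N-1)$ with constant $O(1/N)$, give the variance bound.

For part 2, keep $\omega$, $\Xi$, $M_1$ and $R_1$. Draw $\tilde M_2$ given $M_1$ under the new $\Gamma$, using fresh randomness. Let $T$ be the planar rotation taking the direction of $M_2$ to that of $\tilde M_2$. Below, $O(1)$ denotes a vector whose norm has bounded second moment.

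The norms of $M_2$ and $\tilde M_2$ concentrate at the same value, so $\tilde M_2=TM_2+O(1)$. The matrix $T-I$ has rank at most two and is independent of $\Xi$, so $(T-I)\Xi_2=O(1)$. Hence $\tilde X_2=TX_2+O(1)$. Obtain $\tilde R_2$ from $TR_2$ by the correction above. Then, uniformly in $v$,

$$\tilde X_2(v)-\tilde M_2=T\big(X_2(v)-M_2\big)+O(1).$$

For $v$ drawn from the original posterior, $(T,X(v)-M)$ has the law of $(T,\Xi)$. The two exponents at $v$ therefore differ by $O(\sqrt N)$ in mean. Jensen's inequality gives $\mathbb E\tilde\iota\le\mathbb E\iota+O(\sqrt N)$, and the roles of the two models are symmetric. ∎

### C.3 The Limit Equation

Let $\mathcal D=\{\Sigma\succ0:\Sigma_{11},\Sigma_{22}<1\}$. For $\beta=\operatorname{diag}(\beta_1,\beta_2)$ with entries in $[0,1]$, put

$$L(\Sigma,\beta)=\tfrac12\log\det(I-\beta+\Pi\beta),\qquad\text{so that}\quad2\nabla_\Pi L=(\beta^{-1}+\Pi-I)^{-1}.$$

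Expressions with inverses are extended by continuity to singular arguments.

Call a locally Lipschitz function $W$ on $\mathcal D$ a *monotone solution* if $\nabla W(\Sigma)=\nabla_\Sigma L(\Sigma,\beta(\Sigma))$ on a set of full measure, where $\beta(\cdot)$ is measurable and locally nondecreasing for the order $\preceq$.

**Lemma 11.** *Suppose that $\iota/N$ converges in $L^1$ to a deterministic $W(\Sigma,\Gamma)$ for all parameters. Then $W$ depends only on $\Sigma$ and is a monotone solution.*

*Proof.* The first claim is part 2 of Lemma 10.

*Monotonicity.* At fixed $\Sigma_0$, observing $M$ amounts to observing the rows of $X$ through a Gaussian channel with signal-to-noise matrix $\Pi-\Sigma_0^{-1}$. Put $\delta=X-\langle X\rangle$ and $V_N=\mathbb E\,\delta^{\sf T}\delta/N$. By the matrix I-MMSE theorem (Reeves et al., 2018), $\mathbb E\iota/N$ is concave in $\Pi$ with gradient $V_N/2$. So $W$ is locally concave in $\Pi$, and $V_N\to V=2\nabla_\Pi W$ wherever $W$ is differentiable.

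Linear estimators give $V_N\preceq\Sigma$ and $V_N(\Pi+A)\preceq(V_N(\Pi)^{-1}+A)^{-1}$ for $A\succeq0$. Hence

$$\beta=(V^{-1}-\Pi+I)^{-1}$$

lies between $0$ and $I$ and is locally nondecreasing in $\Sigma$. It remains to show that $\beta$ is diagonal. This follows from

$$V_{12}=\theta\det V,\qquad\theta=-\Pi_{12},\tag{13}$$

which we now prove. Fix a point of differentiability, and choose $\Sigma_0$ so that $\Gamma$ is diagonal there.

*Concentration.* For a unit vector $e\in\mathbb R^2$, reveal in addition the process $\tau Xe+B_\tau$, with $B$ a Brownian motion. This gives the model with parameter $\Pi+\tau ee^{\sf T}$ and the same $\Sigma_0$. Itô's formula yields

$$\iota_\varepsilon-\iota_0=\int_0^\varepsilon(\delta_\tau e)^{\sf T}dB_\tau+\frac12\int_0^\varepsilon\|\delta_\tau e\|^2d\tau .$$

The martingale is $O(\sqrt N)$ in $L^2$. So the average of $\|\delta_\tau e\|^2/N$ over $[0,\varepsilon]$ converges in $L^1$ to a constant. For $\tau\le\varepsilon$,

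$$\mathbb E\|\delta_\tau e-\delta_0e\|^2/N\le d_{N,\varepsilon}:=e^{\sf T}\big(V_N(\Pi)-V_N(\Pi+\varepsilon ee^{\sf T})\big)e .$$

Concavity and differentiability give $\lim_{\varepsilon\to0}\limsup_Nd_{N,\varepsilon}=0$. It follows that $\delta^{\sf T}\delta/N\to V$ in probability.

Let $\mathcal C$ be the posterior covariance matrix of $Xe$. A linear estimator gives

$$Nd_{N,\varepsilon}\ge\mathbb E\operatorname{tr}\varepsilon\mathcal C^2(I+\varepsilon\mathcal C)^{-1}\ge\mathbb E\|\mathcal C\|-1/\varepsilon .$$

So $\mathbb E\|\mathcal C\|=o(N)$, and therefore $\delta^{\sf T}\langle\Xi\rangle=o_P(N)$. Since $\Xi=\delta+\langle\Xi\rangle$, we conclude that $\delta^{\sf T}\Xi/N\to V$ in probability, with all moments bounded.

*Integration by parts.* Condition on $(D_k,\|X_k\|,R_k^{\sf T}M_k)_{k=1,2}$. Put $O=R_2^{\sf T}R_1$ and $a_k=R_k^{\sf T}\Xi_k$. As $\Gamma$ is diagonal, the conditional law of $(O,a_1,a_2)$ is proportional to $\exp(\theta a_2^{\sf T}Oa_1)$ times the product of Haar measure and a compactly supported measure in $(a_1,a_2)$.

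Write $\xi=Oa_1$, $\xi'=a_2$, $d=\xi-\langle\xi\rangle$ and $d'=\xi'-\langle\xi'\rangle$. For $i\neq j$, let $\partial$ be the derivative along rotations of $O$ with $\partial\xi_i=\xi_j$ and $\partial\xi_j=-\xi_i$. Put $A_{ij}=\xi_i'\xi_j-\xi_j'\xi_i$. The log-density of $O$ has derivative $\theta\langle A_{ij}\rangle$, and

$$\partial\langle d_i'd_j\rangle=-\langle d_i'd_i\rangle+\theta\big\langle d_i'd_j(A_{ij}-\langle A_{ij}\rangle)\big\rangle .$$

Haar invariance thus gives $\mathbb E\,d_i'd_i=\theta\,\mathbb E\,d_i'd_jA_{ij}$. Summing over $i\ne j$,

$$(N-1)\,\mathbb E\,\delta_1^{\sf T}\delta_2=\theta\,\mathbb E\det(\delta^{\sf T}\Xi).$$

Dividing by $N^2$ proves (13). ∎

### C.4 Uniqueness

**Lemma 12.** *Two monotone solutions that agree on diagonal matrices agree wherever $\Sigma_{12}\ge0$.*

*Proof.* Let the solutions be $W'$ and $W''$, with fields $\beta'$ and $\beta''$. For a diagonal $\beta$, let $q_1,q_2$ be the columns of $Q=\beta+\Sigma(I-\beta)$. We have $\det Q>0$. Define

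$$\mathcal X(\Sigma,\beta)=\frac{q_1q_2^{\sf T}+q_2q_1^{\sf T}}{\det Q}.$$

This field has three properties.

(a) *The pairing $\operatorname{tr}\big(\nabla_\Sigma L(\Sigma,\tilde\beta)\,\mathcal X(\Sigma,\beta)\big)$ is unchanged when $\tilde\beta$ moves away from $\beta$ in one coordinate.* With $V=2\nabla_\Pi L$, we have $\nabla_\Sigma L=-\frac12\Pi V\Pi$ and $Q^{\sf T}\Pi V=\beta$. By the Sherman–Morrison formula, changing $\beta_1$ changes $\nabla_\Sigma L$ by a multiple of $xx^{\sf T}$ with $x=\Pi Ve_1$. Since $q_2^{\sf T}x=0$, the pairing does not change. The other coordinate is symmetric, and singular $\beta$ follows by continuity.

(b) *If $\Sigma_{12}\ge0$, then $\partial_{\beta_k}\mathcal X\preceq0$.* Indeed $\det(q_1,\partial_{\beta_1}q_1)=-\Sigma_{12}$, so Cramer's rule gives

$$\partial_{\beta_1}\mathcal X=-2\Sigma_{12}\,q_2q_2^{\sf T}/(\det Q)^2 .$$

The case $k=2$ is symmetric.

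(c) *If $\Sigma_{12}\ge0$, then $\mathcal X_{12}\ge1$, $\mathcal X_{kk}\ge0$ and $(\Pi\mathcal X\Pi)_{kk}\le0$.* This holds because $Q$ has nonnegative entries, while $\Pi Q=I-\beta+\Pi\beta$ has positive diagonal and nonpositive off-diagonal entries.

Take the mixed field $\beta=(\beta_1',\beta_2'')$. By (a), the derivative of $W'-W''$ along $\mathcal X(\Sigma,\beta(\Sigma))$ vanishes almost everywhere.

Let $\beta^\varepsilon$ be a mollification of $\beta$, which is still locally nondecreasing. Run the flow $\dot\Sigma=-\mathcal X(\Sigma,\beta^\varepsilon(\Sigma))$ from a closed ball $\mathcal U\subset\mathcal D\cap\{\Sigma_{12}>0\}$. By (c), it reaches $\Sigma_{12}=0$ within time one. Until then $\Sigma_{kk}$ and $\Pi_{kk}$ do not increase, so the flow stays in a compact set $\mathcal K\subset\mathcal D$ independent of $\varepsilon$.

By (b) and monotonicity, the divergence of the flow is at least $-c$, with $c$ independent of $\varepsilon$. Its Jacobian is therefore at least $e^{-c}$. Integrating along trajectories and changing variables,

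$$\int_{\mathcal U}|W'-W''|\le e^c\int_{\mathcal K}\big|\operatorname{tr}\big(\nabla(W'-W'')\,\mathcal X(\Sigma,\beta^\varepsilon(\Sigma))\big)\big| .$$

The right side tends to zero by dominated convergence. ∎

### C.5 Conclusion

**The explicit solution.** Put $\psi_k(x)=\sup_{a\ge0}\{i_k(a)-\frac12\log(1+ax)\}$, which is nonincreasing and lower semicontinuous on $[0,1]$. We claim that

$$i_k(a)=\min_{x\in[0,1]}\big\{\tfrac12\log(1+ax)+\psi_k(x)\big\}.\tag{14}$$

At finite $N$, write the normalized mean square error of experiment $k$ as $x_N(a)/(1+ax_N(a))$. Linear estimation shows that $x_N$ is nonincreasing with values in $[0,1]$. By the I-MMSE relation, the normalized information at $a'$ minus $\frac12\log(1+a'x_N(a))$ is maximal at $a'=a$. A subsequential limit of $x_N(a)$ gives (14).

Define

$$W_*(\Sigma)=\min_\beta\{L(\Sigma,\beta)+\psi_1(\beta_1)+\psi_2(\beta_2)\}.$$

With $V=2\nabla_\Pi L$, we have $\partial_{\beta_1}\partial_{\beta_2}L=-V_{12}^2/(2\beta_1^2\beta_2^2)\le0$. Also $\partial_{\beta_k}L=(\beta_k-V_{kk})/(2\beta_k^2)$ is nonincreasing in $\Sigma$. Hence, if $\beta$ and $\beta'$ are minimizers at $\Sigma\preceq\Sigma'$, their coordinatewise maximum is a minimizer at $\Sigma'$ (Topkis, 1978). The largest minimizer is thus nondecreasing, and the envelope theorem shows that $W_*$ is a monotone solution. By (14), $W_*=i_1(a)+i_2(b)$ when $\Pi=\operatorname{diag}(1+a,1+b)$.

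**Identification.** Now let the experiments be independent. By Lemma 10, the random functions $W_N$ are tight for locally uniform convergence. Let $W$ be any point in the support of a subsequential limit law.

When $\Gamma$ and $\Pi=\operatorname{diag}(1+a,1+b)$ are diagonal, $\iota/N$ is a sum of two terms of the form (8). Their signal-to-noise ratios are $a\|X_1\|^2/N\to a$ and $b\|X_2\|^2/N\to b$. So $W=i_1(a)+i_2(b)$ there.

Along the subsequence, choose events $\mathcal A_N$ determined by $\omega$, of probability at least $1/N$, on which $W_N\to W$. Condition the law of $\omega$ on $\mathcal A_N$. The log-density for this new law is

$$\iota-\log\mathbb P(\mathcal A_N\mid\text{observations})+\log\mathbb P(\mathcal A_N\mid D_1,D_2).$$

By Jensen's inequality, each correction has mean absolute value at most $\log N$ given $\mathcal A_N$. With the variance bound of Lemma 10, the new law satisfies the hypothesis of Lemma 11 with limit $W$. Lemma 12 then gives $W=W_*$ for $\Sigma_{12}\ge0$.

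Since $W$ was arbitrary, $\mathbb E\iota/N\to W_*$ for the original law. By continuity this holds at $\Gamma=0$ and $\Sigma=\begin{pmatrix}1&r\\r&1\end{pmatrix}$, for $0<r<1$.

**Exact coupling.** At these parameters put $O_r=R_2^{\sf T}R_1$. Let $Z_r$ be its density given $D_1$, $D_2$ and the two norms. Decomposing the divergence between the joint law of $(X_1,X_2)$ and the product of its marginals gives

$$-\tfrac N2\log(1-r^2)=I(\|X_1\|;\|X_2\|)+\mathbb E\iota+\mathbb E\log Z_r(O_r).$$

The first term on the right is $O(\log N)$, since $\|X_2\|^2$ has mean $N$ and a bounded density given $X_1$. Therefore

$$\frac1N\mathbb E\log Z_r(O_r)\to\max_\beta\Big\{-\tfrac12\log\big(1-r^2(1-\beta_1)(1-\beta_2)\big)-\psi_1(\beta_1)-\psi_2(\beta_2)\Big\}.$$

The supremum may be restricted to $\beta_2=1/(1+a)>0$. As $r\uparrow1$, by (14), it increases to

$$\sup_a\Big\{\tfrac12\log(1+a)-i_1(a)-\psi_2\big(\tfrac1{1+a}\big)\Big\}.$$

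By the definition of $\psi_2$, this is the expression in Proposition 7.

It remains to compare $Z_r$ with the density $Z$ of $O$ given $(D_1,D_2)$. If $f$ is the density of $u_2$ given $D_2$, then $Z(O)=\int f(Ov)\,\mathbb P(dv\mid D_1)$. The density $Z_r$ has the same form, with $f$ smoothed by a rotation invariant kernel. Such smoothing preserves the log-Lipschitz bound. So $\log Z$ and $\log Z_r$ are $\kappa N$-Lipschitz in operator norm.

Couple the two matrices by $O=TO_r$, where $T$ is the planar rotation taking $O_ru_1$ to $u_2$. Then $\mathbb E\|T-I\|^2\to2-2r$. By Gibbs' inequality,

$$\mathbb E\log Z(O)-N\,\mathbb E\kappa\|T-I\|\le\mathbb E\log Z(O_r)\le\mathbb E\log Z_r(O_r).$$

The same holds with the two models exchanged. Letting $N\to\infty$ and then $r\uparrow1$ completes the proof. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

We use the usual conditioning argument for Haar matrices. Condition on $(y,u',\Lambda)$, and write $\approx$ for equality up to $o_P(\sqrt n)$ in norm. Recall that $\|K\|$ is bounded with high probability.

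Reveal $O$ one vector at a time. Keep orthogonal vectors $e_0=u,e_1,\dots$ in $\mathbb S$ together with their images. To apply $O$ to a vector, append its normalized component orthogonal to the list. The new image is uniform in the orthogonal complement of the previous images. It is therefore $\approx$ a fresh standard Gaussian vector, which we call *forward*. Applying $O^{\sf T}$ similarly creates a *backward* Gaussian vector. The laws of large numbers below are uniform over bounded coefficients, so coefficients may be random.

Assume inductively that $r^t\approx a_ty+\sqrt{a_t}\,z$, where $z$ is a combination of backward vectors with coefficients of unit norm. Then $\hat y$ is, up to $\approx$, the coordinatewise posterior mean. Its mean square error and its mean derivative in $r^t$ both tend to $1/(1+a_t+b_t)$. Hence, in the limit, the entries of $h^t$ have:

- mean $0$ and second moment $b_t^2+b_t$;
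- mean product $b_t$ with $y$;
- mean derivative $0$ in $r^t$.

By Stein's lemma, $h^t$ is asymptotically orthogonal to every backward vector. So $OPh^t\approx b_tu'+\sqrt{b_t}\,\zeta$, with $\zeta$ a unit combination of forward vectors.

Multiply by $f_t(\Lambda)$. By (6), the result is asymptotically orthogonal to every forward vector. Its normalized inner product with $u'$ tends to $a_{t+1}$, and its normalized squared norm tends to $a_{t+1}^2+a_{t+1}$. Applying $O^{\sf T}$ completes the induction. The final decision is the Bayes rule of the scalar channel, so its error tends to $\mathcal E(a_T)$.

For the second claim, let $\phi=d\nu/d(\nu_0+b\nu)$ and $v=\int\phi\,d\nu_0=1/(1+A(b)+b)$. Then

$$b\int\phi^2\,d(\nu_0+b\nu)=b\int\phi\,d\nu=1-v .$$

Substitution shows that $f=\phi/v-1$ satisfies (6) with $a_{t+1}=A(b)$. If $A(b)=0$, use the zero polynomial. Otherwise, approximate $f$ in $L^2(\nu_0+\nu)$ by polynomials, then center and rescale them to satisfy (6). This makes $a_{t+1}$ arbitrarily close to $A(B(a_t))$. The iterates of the continuous nondecreasing map $A\circ B$, started from $0$, increase to $a_{\rm alg}$. ∎

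### D.2 Proof of Theorem 3

**Selection.** Hide $\lceil\sqrt n\rceil$ of the known labels, and shuffle those samples among the unlabelled ones. Run the first $\lfloor\log n\rfloor$ members of a fixed countable family of classifiers, and keep the one that does best on the hidden labels.

Given the shuffled data, the hidden samples form a uniform subset. By Hoeffding's inequality, the selected classifier is asymptotically as good as each member of the family. It suffices to find, for each part, a countable family that approaches the stated error on every problem.

**Part 2.** Use Algorithm 1 with all rational parameters, enumerated by size. The normalized output $r^T/\sqrt n$ is locally Lipschitz in the parameters, uniformly in $n$ with high probability. So rational parameters approach the error of any calibrated ones with $a_T>0$. Add the two constant classifiers to cover $a_{\rm alg}=0$.

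**Part 1.** Theorem 1 remains true when $(\mu,C)$ is drawn from a prior on which the bounds and limits of Assumption 1 hold uniformly. Indeed:

- the conditional law of $O$ and exchangeability are unchanged;
- mixtures preserve the log-Lipschitz bound;
- the upper bound in Proposition 6 uses only the convergence of $\nu_{0,n}$ and $\nu_n$;
- the lower bound persists because $h(Y\mid\Lambda)\ge h(Y\mid\Lambda,\mu,C)$.

For each integer bound in Assumption 1, the pairs $(F,F_\mu)$ form a compact metric space. Fix a countable base of its topology. For each basic set and each $n$, take a graph-based classifier that is minimax, within $1/n$, over the $(\mu,C)$ whose two spectral measures lie in that set.

The family of laws is dominated and the decision set is finite. The minimax error therefore equals the supremum of the Bayes errors over finitely supported priors (Le Cam, 1986).

Let $(F,F_\mu)$ have a unique maximizer, and let $\varepsilon>0$. Some basic neighborhood of it has upper limiting minimax error at most $\mathcal E(a_*)+\varepsilon$. Otherwise a diagonal sequence of priors would contradict the extension of Theorem 1 above. This gives the required family, and Theorem 1 gives the matching lower bound. ∎
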